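# On the Pruning Properties of Deep Neural Networks Using MAM Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Multiply-And-Max/min (MAM) neuron uses two of its connections at a time, and networks of such neurons are observed to tolerate very aggressive pruning. The first fact does not explain the second, because the two connections change with the input while a pruning mask does not. We study how many connections a MAM network of fixed depth and large width $n$ needs at and around a Gaussian initialization, and we prove two theorems. First, a mask computed without data keeps $(\ln n)^{O(1)}$ weights per neuron and leaves every activation exactly unchanged outside a negligible set of inputs. Second, magnitude pruning needs $n^{\alpha_\ell}$ weights per neuron to preserve most neurons of layer $\ell$, and $n^{\beta_\ell}$ to preserve all of them. Both exponents are sharp and explicit, and with depth they converge to $0.6631\ldots$ and $0.8395\ldots$. The results persist, with $n^{o(1)}$ in place of the polylogarithm, when every weight is moved arbitrarily by $o(\sqrt{\ln n})$ standard deviations.**

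***Index Terms*—Deep neural network, extreme values, lottery ticket, multiply-and-max/min, pruning.**

## I. Introduction

Pruning is a common way to fit a Deep Neural Network (DNN) into a small memory. The Multiply-And-Max/min (MAM) neuron of Prono *et al.* [2] was designed for this purpose. Whereas a Multiply-and-ACcumulate (MAC) neuron adds all its weighted inputs, a MAM neuron adds only the largest and the smallest.

Bich *et al.* [1] identify two assumptions behind this design: MAM layers preserve expressive power, and they can be pruned aggressively. They support the first with universal approximation theorems. For the second they rely on experiments and on the intuition that only two contributions matter in each inference.

That intuition leaves a gap. A mask must serve all inputs at once, and $T$ inputs may use $2T$ different connections of the same neuron. We therefore ask: *as the input varies, how many connections does a MAM neuron actually use, and which pruning scores find them?*

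We answer this question for Gaussian networks of any fixed depth, and uniformly for all networks in a large neighborhood of them. The large activations of a layer can occur only at a few neurons, and these are determined by the weights, not by the input. A score that exploits this removes all but polylogarithmically many connections per neuron with no error. Magnitude pruning ignores it and needs a power of the width. Table I summarizes the results.

**TABLE I.** Weights per neuron in a Gaussian MAM network of width $n$. The exponents are the limits for deep layers.

| Score | Preserved exactly | Weights per neuron |
|---|---|---|
| Propagated score (4) | all neurons | $(\ln n)^{O(1)}$ |
| Magnitude | all but a vanishing fraction | threshold at $n^{0.6631\ldots}$ |
| Magnitude | all neurons | threshold at $n^{0.8395\ldots}$ |

Section II reviews earlier work, and Section III describes the model and the idea of the proofs. Section IV states the two theorems, which are illustrated in Section V and proved in Section VI. Section VII concludes.

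## II. Related Works

The prunability of selective neurons has been demonstrated experimentally for MAM layers [2] and for max-plus layers [3]. On the theoretical side, [4] and [5] prove that the gradient of a max-plus network at one sample is sparse. This does not control how the active connections vary across samples. Extreme-value statistics are used in [6] to scale the initialization of a tropical layer. We know of no earlier theorem giving pruning rates for MAM networks.

For MAC networks, Qian and Klabjan [7] bound the error caused by removing a vanishing fraction of the weights of a random network. More recently, [8] gives compression guarantees for wide networks, and [9] studies how the distortion due to magnitude pruning accumulates with depth. These guarantees are approximate. Here the fraction of weights *kept* vanishes polynomially, the surviving weights are not rescaled, and the activations are reproduced exactly.

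The lottery ticket hypothesis [10] asks for sparse subnetworks that train as well as the dense network. Its strong form [11] prunes a random network to imitate a smaller target, which is a different problem from ours. Barriers to pruning at initialization are studied in [12].

Our score multiplies a weight by the size of its input, as in Wanda [13], and estimates that size by propagating an all-ones vector, as in SynFlow [14]. Counting neurons on an exponential scale is an idea from Derrida's generalized random energy model [15]. Random max-plus recursions appear in [16].

## III. General Model and Proof Strategy

We consider inputs $\boldsymbol x\in\mathbb X=[0,1]^n$ and $L$ hidden layers of $n$ neurons, with $L$ fixed and $n\to\infty$. Starting from $\boldsymbol v^0=\boldsymbol x$, the activations are

$$v_i^\ell=\Big[\max_j \hat w_{ij}^\ell v_j^{\ell-1}+\min_j \hat w_{ij}^\ell v_j^{\ell-1}+b_i^\ell\Big]^+ \tag{1}$$

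where $[\cdot]^+=\max\{0,\cdot\}$. The output stage is arbitrary and is not pruned. It may be either of the two used in [1]. A connection is *selected* at $\boldsymbol x$ if it attains the maximum or the minimum in (1). Pruning a connection sets its weight to zero.

Put $\lambda=\ln n$ and $\eta=(\ln\lambda)/\lambda$, so that $n^\eta=\lambda$. The *initial network* has zero biases and independent Gaussian weights $w_{ij}^\ell$ of mean $0$ and variance $1/(2\lambda)$. Any other variance would only rescale its activations. "With high probability" (w.h.p.) means with probability tending to one over these weights.

Fix a radius $\rho=\rho_n$ with $\rho\ge\eta$ and $\rho\to0$. Let $\mathcal N_\rho$ be the family of all networks with

$$|\hat w_{ij}^\ell-w_{ij}^\ell|\le\rho,\qquad |b_i^\ell|\le\rho .$$

Each weight may thus move by $\rho\sqrt{2\lambda}$ standard deviations, a number that is allowed to diverge.

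An input is *admissible* if at least $n/\lambda$ of its coordinates are at least $1-\eta$. Let $\nu$ be any probability measure on $\mathbb X$, chosen independently of the weights, that gives mass at most $e^{-\lambda^3}$ to the other inputs. For large $n$ this covers Lebesgue measure, the uniform measure on $\{0,1\}^n$, and every empirical measure of admissible points.

The following heuristic guides the proofs. A weight exceeds $y$ with probability about $n^{-y^2}$. Suppose that about $n^{1-a}$ neurons of layer $\ell-1$ have activation at least $Q_{\ell-1}(a)$. A neuron of layer $\ell$ gives one of them a weight $\sqrt{1+s-a}$ with probability about $n^{-s}$. Its maximum is then unusually large, while its minimum remains typical. This leads us to define $Q_0\equiv1$ on $[0,1]$ and

$$M_\ell(s)=\max_{0\le a\le1}Q_{\ell-1}(a)\sqrt{1+s-a}\qquad(s\ge0), \tag{2}$$

$$Q_\ell(s)=M_\ell(s)-M_\ell(0)\qquad(0\le s\le1). \tag{3}$$

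Write $m_\ell=M_\ell(0)$ and $q_\ell=Q_\ell(1)$. The *propagated score* $\pi_{ij}^\ell$ is computed from the initial weights in one pass, starting from $e_j^0=1$:

$$\pi_{ij}^\ell=|w_{ij}^\ell|\,e_j^{\ell-1},\qquad e_i^\ell=\min\Big\{q_\ell,\ \big[\max_j\pi_{ij}^\ell-m_\ell\big]^+\Big\}. \tag{4}$$

We will show that, up to small errors, $e_i^\ell$ bounds the activation $v_i^\ell$ and every selected product has magnitude at least $m_\ell$. Connections whose score is appreciably below $m_\ell$ are therefore never selected.

## IV. Main Results

Both theorems refer to the same set $\mathbb D\subset\mathbb X$, constructed in Section VI from the initial weights. W.h.p. it satisfies

$$\nu(\mathbb X\setminus\mathbb D)\le n^{-\ln n}. \tag{5}$$

*Theorem 1:* There are constants $C,c>0$, depending only on $L$, such that the following hold w.h.p.

(a) Keep in each neuron the $k=\lceil n^{C\rho}\rceil$ connections with the highest score (4). For every network in $\mathcal N_\rho$ and every $\boldsymbol x\in\mathbb D$, this mask keeps all selected connections and changes no activation. In particular, $k=n^{o(1)}$, and $k=\lceil(\ln n)^C\rceil$ when $\rho=\eta$.

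(b) Suppose that a mask keeps all selected connections of the initial network on a set of Lebesgue measure at least $1/2$. Then it keeps on average at least $c\ln n/\ln\ln n$ connections per neuron in the first layer.

Part (a) provides a lottery ticket that needs no data. If $\nu$ is the empirical measure of fewer than $n^{\ln n}$ admissible training points, then $\mathbb D$ contains all of them. The dense and masked networks then have the same loss at every training point throughout $\mathcal N_\rho$. Hence plain or stochastic gradient descent, with the same batches and tie-breaking, produces identical surviving weights in both for as long as it stays in the interior of $\mathcal N_\rho$.

*Magnitude pruning with exponent* $\gamma_\ell\in(0,1)$ keeps the $\lceil n^{1+\gamma_\ell}\rceil$ connections of layer $\ell$ with the largest $|\hat w_{ij}^\ell|$, that is, about $n^{\gamma_\ell}$ per neuron. Let $\alpha_\ell$ be the maximizer in (2) at $s=0$, and put

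$$\kappa_\ell=m_\ell/q_{\ell-1},\qquad \beta_\ell=1-\kappa_\ell^2 .$$

*Theorem 2:* Fix $\gamma_1,\dots,\gamma_L\in(0,1)$. There is $c>0$ such that, w.h.p., the following hold for every network in $\mathcal N_\rho$ and every $\boldsymbol x\in\mathbb D$. Selection refers to the unpruned network.

(a) If $\gamma_\ell>\beta_\ell$ for all $\ell$, all selected connections are kept and no activation changes.

(b) If $\gamma_\ell<\beta_\ell$, some neuron of layer $\ell$ loses the unique connection attaining its maximum.

(c) If $\gamma_\ell>\alpha_\ell$ for all $\ell$, pruning all layers together changes at most $n^{1-c}$ activations in each layer.

(d) If $\gamma_\ell<\alpha_\ell$, all but at most $n^{1-c}$ neurons of layer $\ell$ lose all their selected connections.

The thresholds are given by $\alpha_1=0$, $\kappa_1=1$,

$$\alpha_2=\frac{1+\sqrt{17}}8,\qquad \kappa_2=\frac{(2\alpha_2-1)\sqrt{1-\alpha_2}}{\sqrt2-1} \tag{6}$$

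and, for $\ell\ge2$,

$$\sqrt{\alpha_{\ell+1}}=\frac{\kappa_\ell+\sqrt{\kappa_\ell^2+8}}4,\qquad 
\kappa_{\ell+1}=\frac{(\sqrt{\alpha_{\ell+1}}-\kappa_\ell)\sqrt{1-\alpha_{\ell+1}}}{1-\kappa_\ell}. \tag{7}$$

As $\ell\to\infty$, they converge geometrically to $\alpha_\infty=0.6631\ldots$ and $\beta_\infty=0.8395\ldots$.

The losses in (b) and (d) do alter the computation. Fix the input and prune one layer of the initial network. Given the earlier layers, the old and new preactivations of an affected neuron are different members of a finite list of linear forms in its Gaussian weights. They therefore differ almost surely.

### A. Limitations of the Current Approach

The exponents are derived for Gaussian weights and layers of equal width. The results are asymptotic, and we do not determine the best power of $\ln n$ in Theorem 1. Trained networks are covered only if they lie in $\mathcal N_\rho$, and we do not prove that the training procedure of [2] stays there. The theorems thus establish a mechanism for prunability, but do not predict the percentages measured in [2].

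## V. Examples

Table II lists the values given by (6) and (7). They are close to their limits from the third layer on.

**TABLE II.** Thresholds of magnitude pruning.

| $\ell$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $\alpha_\ell$ | 0 | 0.640 | 0.666 | 0.662 | 0.663 |
| $\beta_\ell$ | 0 | 0.835 | 0.841 | 0.839 | 0.840 |

Consider two hidden layers, as in [1]. In the first layer the propagated score is simply the magnitude. In the second it is

$$\pi^{(2)}_{ij}=\big|w^{(2)}_{ij}\big|\,\min\Big\{\sqrt2-1,\ \big[\max_r|w^{(1)}_{jr}|-1\big]^+\Big\}.$$

The extra factor reduces the cost of preserving every neuron from about $n^{0.835}$ weights per neuron to a polylogarithm. A large gap between scores also appears in the ViT-B/16 experiment reported in [1], where magnitude pruning keeps 10–21% of the MAM weights and gradient pruning keeps 0.1%. The other two experiments reported there show no such gap.

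For comparison, give the same weights to a first-layer MAC neuron with a uniform input. W.h.p. its squared weights are bounded and sum to $(1+o(1))n/(2\lambda)$. Any $k$ connections then carry a fraction $O(k\ln n/n)$ of the variance of its preactivation. This fraction vanishes at every sparsity in Table I.

Finally, an exceptional set of inputs is unavoidable. At the $j$th coordinate vector, first-layer neuron $i$ of the initial network outputs $[w^{(1)}_{ij}]^+$. Exactness on all of $\mathbb X$ would therefore require every positive weight of that layer.

## VI. Mask Construction and Proofs of Theorems

Throughout, $n$ is large and $C$ denotes constants that depend only on $L$ and may change from line to line. We use three standard tools.

- The Gaussian tail bounds $\mathbb P(w\ge y)\le n^{-y^2}$ for $y\ge0$, and $\mathbb P(w>y)\ge n^{-y^2-\eta}$ for $0\le y\le2$.
- Chernoff's bounds for a sum $S$ of independent indicators: $\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$, and $\mathbb P(S\ge t)\le2^{-t}$ for $t\ge6\,\mathbb ES$.
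- Harris's inequality [17]: if two events are increasing in each of finitely many independent real variables, then $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$.

When a layer $\ell$ is fixed we omit its index. Then $i$ refers to layer $\ell$ and $j$ to layer $\ell-1$, and we write $Q=Q_{\ell-1}$, $M=M_\ell$, $m=m_\ell$. The symbols $\mathbb P'$ and $\mathbb E'$ denote conditioning on the weights of the earlier layers.

### A. Mask Construction

We first solve the deterministic recursion.

*Lemma 1:* Each $M_\ell$ is positive, Lipschitz, strictly increasing and unbounded. The maximizer $\bar a(s)$ in (2) is unique and satisfies

$$1+s-\bar a(s)\ge 1-\alpha_\ell>0. \tag{8}$$

Moreover, (6), (7) and the convergence claimed in Theorem 2 hold.

*Proof of Lemma 1:* Assume inductively that $Q$ is continuous, nondecreasing, log-concave and positive on $(0,1]$. Then $m>0$ and $\alpha<1$, and $M$ is strictly increasing and unbounded. The function $M^2$ is a maximum of affine functions with bounded slopes, and $M\ge m$, so $M$ is Lipschitz.

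The function $\ln Q(a)+\frac12\ln(1+s-a)$ is jointly concave, and strictly concave in $a$. Hence $\bar a(s)$ is unique and $\ln M$ is concave. Since $z\mapsto\ln(e^z-m)$ is increasing and concave, $Q_\ell=M-m$ is log-concave. This completes the induction.

Suppose that $a=\bar a(s)>\alpha+s$. Log-concavity gives $Q(a)Q(\alpha)\le Q(a-s)Q(\alpha+s)$. Together with $Q(a-s)\sqrt{1-(a-s)}\le Q(\alpha)\sqrt{1-\alpha}$, this yields

$$Q(a)\sqrt{1+s-a}\le Q(\alpha+s)\sqrt{1-\alpha}.$$

So $\alpha+s$ is a second maximizer, a contradiction. This proves (8).

Clearly $\alpha_1=0$, $m_1=1$ and $Q_1(a)=\sqrt{1+a}-1$. With $z=\sqrt{1+a}$, the critical point of $Q_1(a)\sqrt{1-a}$ solves $2z^2-z-2=0$, which gives (6).

By concavity, if $Q$ is differentiable at $1$ with $Q'(1)>0$, then

$$M(s)=Q(1)\sqrt s\qquad\text{for } s\ge Q(1)/(2Q'(1)). \tag{9}$$

We claim that, for all $\ell\ge2$,

$$\kappa_\ell\in I=[0.39,0.41],\qquad Q_\ell(s)=q_{\ell-1}(\sqrt s-\kappa_\ell)\ \text{ on }[0.61,1]. \tag{10}$$

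For $\ell=2$ we have $\kappa_2=0.406\ldots$, and the bound on $s$ in (9) is $2-\sqrt2<0.61$.

Assume (10) for $\ell$. For $\kappa\in I$, the function $(t-\kappa)\sqrt{1-t^2}$ is stationary at

$$t=(\kappa+\sqrt{\kappa^2+8})/4\in[0.81,0.82].$$

Since $t^2\in(0.61,1)$, log-concavity shows that for $\kappa=\kappa_\ell$ the global maximizer is $\alpha_{\ell+1}=t^2$. As $q_\ell=q_{\ell-1}(1-\kappa_\ell)$, we obtain (7), which we write as $\kappa_{\ell+1}=T(\kappa_\ell)$. Stationarity in $t$ gives

$$|T'(\kappa)|=\frac{(1-t)\sqrt{1-t^2}}{(1-\kappa)^2}\le\frac{0.19\cdot0.59}{0.59^2}<\frac13 .$$

Also $|T(0.4)-0.4|<0.001$, so $T$ is a contraction of $I$ into itself. For $Q=Q_\ell$ the bound in (9) is $1-\kappa_\ell\le0.61$. This proves (10) for $\ell+1$.

The fixed point of $T$ is $0.40061\ldots$, which gives the stated limits. Substituting $\kappa=(2t^2-1)/t$ shows that $\sqrt{\alpha_\infty}$ is a root of $17t^6+18t^5-12t^4-18t^3-t^2+4t+1$. □

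Next we count the neurons at which $e_i^\ell$ is large. Define the *level* $a_i^\ell\in[0,1]$ by $e_i^\ell=Q_\ell(a_i^\ell)$, with $a_i^0=0$, and put

$$\varphi_i^\ell=n^{a_i^\ell-1},\qquad \Phi_\ell=\sum_i\varphi_i^\ell .$$

Thus $\Phi_\ell\ge1$ and $\Phi_0=1$. The *cost* of a connection is $s_{ij}=(w_{ij})^2+a_j-1$, so that $\pi_{ij}=Q(a_j)\sqrt{1+s_{ij}-a_j}$. We have

$$\pi_{ij}\le M([s_{ij}]^+),\qquad\text{and}\qquad \pi_{ij}\le m\,(1+s_{ij}/2)\ \text{ if }s_{ij}<0. \tag{11}$$

The first bound is (2). The second follows from $\pi_{ij}\le m\sqrt{1+s_{ij}/(1-a_j)}\le m\sqrt{1+s_{ij}}$. The Gaussian tail gives

$$\mathbb P'(s_{ij}\ge s)\le2n^{-s}\varphi_j\qquad\text{for every real }s, \tag{12}$$

the bound being trivial when $1+s-a_j<0$.

Let $\sigma_{ij}$ be the least $s\ge0$ with $\pi_{ij}\le M(s)$. Then $\sigma_{ij}\le[s_{ij}]^+$ and $a_i=\min\{1,\max_j\sigma_{ij}\}$. Put $h=(L+2)\eta$. Let $G_\ell$ be the event that, in every layer $r\le\ell$, all costs are at most $1+h$ and $\Phi_r\le\lambda^{L+1}$. On $G_L$ all weights have magnitude at most $2$.

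*Lemma 2:* The event $G_L$ holds w.h.p. Moreover,

$$\mathbb E'\,n^{a_i}\le3\lambda\Phi_{\ell-1}, \tag{13}$$

$$\mathbb P'\big(\max_j s_{ij}\ge h\big)\le2/\lambda\qquad\text{on }G_{\ell-1}. \tag{14}$$

*Proof of Lemma 2:* By (12) and a union bound,

$$\mathbb E'\,n^{a_i}=1+\int_0^1\lambda n^y\,\mathbb P'\big(\max_j\sigma_{ij}>y\big)\,dy\le1+2\lambda\Phi_{\ell-1}.$$

This proves (13), and hence $\mathbb E\Phi_\ell\le(3\lambda)^\ell$. Markov's inequality gives $\mathbb P(\Phi_\ell>\lambda^{L+1})\le3^L/\lambda$.

On $G_{\ell-1}$, summing (12) over $j$ with $s=h$ gives (14). Summing it over $i$ and $j$ with $s=1+h$ shows that some cost in layer $\ell$ exceeds $1+h$ with probability at most $2/\lambda$. □

We now bound the activations from below, in a way that survives both perturbation and pruning. Put $\theta_\ell=\sqrt{1-\alpha_\ell}$ and $\tau_\ell=\theta_\ell-\sqrt\eta$. Call a connection *heavy* if $|w_{ij}^\ell|>\tau_\ell$. Starting from $\boldsymbol u^0=\boldsymbol x$, define in each layer

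$$U_i^\pm=\max_{j:\ \pm w_{ij}>\tau}|w_{ij}|u_j,\qquad u_i=\Big[U_i^+-\max_{j:\ w_{ij}<0}\pi_{ij}\Big]^+,$$

where an empty maximum is zero.

*Lemma 3:* For a suitable $C$, let $\mathbb D$ be the set of admissible inputs such that, in every layer,

$$\min_i U_i^{\pm}\ge m_\ell-C\eta\qquad\text{and}\qquad\max_i u_i^\ell\ge q_\ell-C\eta . \tag{15}$$

Then (5) holds w.h.p.

*Proof of Lemma 3:* Fix an admissible $\boldsymbol x$. For constants $K_\ell$ to be chosen, consider the property

> $(P_\ell)$ For every $a\in[K_\ell\eta,1]$, at least $n^{1-a}$ indices $i$ satisfy $u_i^\ell\ge Q_\ell(a)-K_\ell\eta$.

Admissibility gives $(P_0)$ with $K_0=1$. Condition on the earlier layers, assume $G_{\ell-1}$ and $(P_{\ell-1})$, and write $K=K_{\ell-1}$.

Fix $s\in[0,1]$ and let $a=\bar a(s)$. Applying $(P_{\ell-1})$ at $\max\{a,K\eta\}$ gives a set $J$ with $|J|\ge n^{1-a-K\eta}$ on which $u_j\ge Q(a)-K\eta$. Put

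$$y=\sqrt{1+s-a-(K+5)\eta}.$$

By (8), $y=\sqrt{1+s-a}-O(\eta)>\tau$. Let $A_i$ be the event that $w_{ij}>y$ for some $j\in J$. On $A_i$ we have $U_i^+\ge M(s)-C\eta$. Since $|J|\,\mathbb P(w>y)\ge\lambda^4n^{-s}$,

$$\mathbb P'(A_i)\ge1-\exp(-\lambda^4n^{-s}). \tag{16}$$

Take $s=0$ and repeat the argument for negative weights. This proves the first inequality in (15), except with probability $2ne^{-\lambda^4}$.

Now let $s\ge4\eta$, so that (16) is at least $\lambda^4n^{-s}/2$. Let $B_i$ be the event that $s_{ij}<h$ for all $j$ with $w_{ij}<0$. By (14), $\mathbb P'(B_i)\ge1/2$. Both $A_i$ and $B_i$ are increasing in the weights of neuron $i$, so Harris's inequality gives $\mathbb P'(A_i\cap B_i)\ge\lambda^4n^{-s}/4$. On this intersection, (11) gives

$$u_i\ge M(s)-C\eta-M(h)\ge Q_\ell(s)-C\eta .$$

These events are conditionally independent for different $i$. By Chernoff's bound, at least $n^{1-s}$ of them occur, except with probability $e^{-\lambda^4/32}$.

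Apply this to the at most $\lambda$ multiples of $\eta$ in $[4\eta,1]$. Rounding down to such a multiple and using that $Q_\ell$ is Lipschitz yields $(P_\ell)$ for a suitable $K_\ell$. Its case $a=1$ is the second inequality in (15).

Summing over the layers, $\mathbb P(G_L\text{ and }\boldsymbol x\notin\mathbb D)\le e^{-\lambda^3}$. Integrating over $\nu$ gives $\mathbb E[\mathbf 1_{G_L}\nu(\mathbb X\setminus\mathbb D)]\le2e^{-\lambda^3}$. Markov's inequality and Lemma 2 now give (5). □

The next lemma is deterministic, which is why the theorems hold for all of $\mathcal N_\rho$ at once.

*Lemma 4:* There is a constant $C_0$ with the following property. Assume $G_L$ and let $\boldsymbol x\in\mathbb D$. Take any network in $\mathcal N_\rho$ and prune any set of connections that are not heavy, possibly none. In the resulting network:

- $u_i^\ell-C\rho\le v_i^\ell\le e_i^\ell+C\rho$ for all $i$ and $\ell$;
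- every maximum in (1) is positive and every minimum is negative;
- every selected connection satisfies

$$\pi_{ij}^\ell\ge m_\ell-C_0\rho . \tag{17}$$

*Proof of Lemma 4:* The first claim holds for $\ell=0$. Assume it for $\ell-1$, and let $p_{ij}$ be the weighted inputs of layer $\ell$. Weights and activations are bounded, so

$$|p_{ij}|\le\pi_{ij}+C\rho, \tag{18}$$

and $p_{ij}\ge-C\rho$ whenever $w_{ij}\ge0$. Heavy connections are kept, so

$$\max_jp_{ij}\ge U_i^+-C\rho,\qquad U_i^--C\rho\le-\min_jp_{ij}\le\max_{j:\ w_{ij}<0}\pi_{ij}+C\rho .$$

These bounds give $v_i\ge u_i-C\rho$. With (15), they also show that the maximum is at least $m-C\rho>0$ and the minimum is at most $-m+C\rho<0$. Then (18) gives (17), as well as

$$v_i\le\big[\max_j\pi_{ij}-m\big]^++C\rho .$$

On $G_L$ we have $\max_j\pi_{ij}-m\le M(1+h)-m\le q_\ell+C\eta$. Hence $v_i\le e_i+C\rho$. □

Call a connection a *candidate* if it satisfies (17). This depends on neither the input nor the network chosen in $\mathcal N_\rho$. By (11), a candidate has cost at least $-2C_0\rho/m$, so (12) gives

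$$\mathbb P'\big((i,j)\text{ is a candidate}\big)\le2n^{C\rho}\varphi_j . \tag{19}$$

On $G_L$, a mask that keeps all candidates changes no activation at any $\boldsymbol x\in\mathbb D$. To see this, apply Lemma 4 to the unpruned network and proceed layer by layer. The selected products are kept, and the products set to zero lie between the minimum and the maximum.

### B. Pruning Properties With the Propagated Score

*Proof of Theorem 1:* (a) Given the earlier layers, the number of candidates of a neuron is a sum of independent indicators. On $G_{\ell-1}$, its mean is at most $A=2n^{C\rho}\lambda^{L+1}$ by (19). It therefore exceeds $6A$ with probability at most $2^{-6A}=o(1/n)$.

Since $\lambda\le n^\rho$, w.h.p. every neuron has at most $n^{C\rho}$ candidates, for a larger $C$. Candidates have higher scores than all other connections of the same neuron, so the mask keeps all of them.

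(b) Take $\rho=\eta$ and let $\nu$ be Lebesgue measure. By (14) and Markov's inequality, w.h.p. at least half of the first-layer neurons have $|w_{ij}|<\sqrt{1+h}$ for all $j$.

On $\mathbb D$, the maximum of such a neuron is at least $1-C\eta$ by (15). Connection $j$ can thus attain it only on the slab $x_j\ge1-C\eta$, which has measure $C\eta$. By (5), the slabs of the connections kept must cover a set of measure at least $1/3$. Each of these neurons therefore keeps at least $1/(3C\eta)$ connections. □

### C. Pruning Properties With the Magnitude Score

We first show that candidates whose magnitude differs from $\theta_\ell$ carry an extra cost.

*Lemma 5:* Fix a layer and a positive $t\ne\theta$. There is $c>0$ such that, for large $n$:

- if $t<\theta$, every candidate with $|w_{ij}|\le t$ has $s_{ij}\ge\sigma_{ij}+c$;
- if $t>\theta$, every candidate with $|w_{ij}|\ge t$ has $s_{ij}\ge c$.

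*Proof of Lemma 5:* Otherwise, take counterexamples with $n\to\infty$ and $c\to0$. In both cases the pairs $(|w_{ij}|,a_j)$ are bounded, so we may assume that they converge to $(w,a)$. Since $\rho\to0$, we have $wQ(a)\ge m$. Hence $wQ(a)=M(\sigma)$, where $\sigma=\lim\sigma_{ij}$.

Put $s=w^2+a-1$. In the first case $s\le\sigma$. In the second case $s\le0$, and (11) forces $\sigma=0$. In both cases,

$$M(\sigma)=Q(a)\sqrt{1+s-a}\le Q(a)\sqrt{1+\sigma-a}\le M(\sigma).$$

Thus $s=\sigma$ and $a=\bar a(\sigma)$, so $w^2=1+\sigma-\bar a(\sigma)$. In the first case, (8) gives $w\ge\theta>t$. In the second, $w=\theta<t$. Both are contradictions. □

*Proof of Theorem 2:* The formulas for the thresholds were proved in Lemma 1. For fixed $y\in(0,1]$, the number of initial weights of a layer with magnitude above $y$ is binomial with mean $n^{2-y^2+o(1)}$. Hence the $\lceil n^{1+\gamma}\rceil$th largest magnitude tends to $\sqrt{1-\gamma}$ in probability.

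Passing to a network in $\mathcal N_\rho$ moves every magnitude, and every order statistic, by at most $\rho$. So for fixed $t<\sqrt{1-\gamma}<t'$, w.h.p. and for all these networks, connections with $|w_{ij}|\le t$ are removed and connections with $|w_{ij}|\ge t'$ are kept.

(a) Since $e_j\le q_{\ell-1}$, every candidate has $|w_{ij}|\ge\kappa_\ell-C\rho$. As $\kappa_\ell>\sqrt{1-\gamma_\ell}$, all candidates are kept.

(b) Here $\ell\ge2$. Choose $\varepsilon>0$ with $\kappa+2\varepsilon<\sqrt{1-\gamma}$. For given $i$ and $j$, consider the event

$$\kappa+\varepsilon<w_{ij}<\kappa+2\varepsilon\qquad\text{and}\qquad s_{ij'}<h\ \text{ for all }j'\ne j .$$

On $G_{\ell-1}$, independence, (14) and the Gaussian tail bounds show that its conditional probability is at least $n^{\gamma-1}$. Except with probability $n\exp(-n^\gamma)$, every $j$ therefore has a neuron $i$ for which it occurs.

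Given $\boldsymbol x\in\mathbb D$, use (15) and Lemma 4 to choose $j$ with $v_j\ge q_{\ell-1}-C\rho$, and take the corresponding $i$. Its $j$th product is at least $m+\varepsilon q_{\ell-1}-C\rho$. By (11) and (18), its other products are at most $M(h)+C\rho\le m+C\rho$. Connection $(i,j)$ is thus the unique maximizer, and it is removed.

(c) We must control how errors spread across layers. Choose $t_\ell\in(\sqrt{1-\gamma_\ell},\theta_\ell)$ and call a connection *light* if $|w_{ij}^\ell|\le t_\ell$. Only light connections are removed, and for large $n$ they are not heavy. Lemma 4 therefore applies to both the unpruned and the pruned network, and both select only candidates.

No input is marked. Recursively, *mark* a neuron if one of its candidates is light or comes from a marked neuron. The marks depend only on the initial weights. By induction, an unmarked neuron has the same products on its candidates in both networks, and hence the same activation.

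Let $\Delta_\ell$ be the sum of $\varphi_i^\ell$ over the marked neurons of layer $\ell$. There are at most $n\Delta_\ell$ such neurons, and $\Delta_0=0$.

Fix $i$. Let $E_j$ be the event that connection $(i,j)$ marks it, and put $Y_j=n^{\min\{1,\sigma_{ij}\}}\ge1$. Since $n^{a_i}=\max_jY_j$,

$$n^{a_i}\,\mathbf 1_{\{i\text{ marked}\}}\le\sum_jY_j\mathbf 1_{E_j}\max_{j'\ne j}Y_{j'} .$$

In each term, the last factor is conditionally independent of the others. By (13),

$$\mathbb E'\Delta_\ell\le3\lambda\Phi_{\ell-1}\sum_j\mathbb E'[Y_j\mathbf 1_{E_j}],$$

where

$$\mathbb E'[Y_j\mathbf 1_{E_j}]=\mathbb P'(E_j)+\int_0^1\lambda n^y\,\mathbb P'(E_j,\ \sigma_{ij}>y)\,dy .$$

If $j$ is marked, (19) and (12) bound this by $2(n^{C\rho}+\lambda)\varphi_j$. If $j$ is unmarked, $E_j$ requires a light candidate. Lemma 5 then gives $s_{ij}\ge\sigma_{ij}+c$, with one $c$ for all layers, and (12) gives the bound $2(1+\lambda)n^{-c}\varphi_j$. Consequently, on $G_{\ell-1}$,

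$$\mathbb E'\Delta_\ell\le n^{C\rho}\big(\Delta_{\ell-1}+n^{-c}\big).$$

Since $G_\ell\subset G_{\ell-1}$, induction gives $\mathbb E[\Delta_\ell\mathbf 1_{G_\ell}]\le n^{-c+o(1)}$. By Markov's inequality, w.h.p. each layer has at most $n^{1-c/2}$ marked neurons.

(d) Choose $t\in(\theta,\sqrt{1-\gamma})$. A candidate that is kept has $|w_{ij}|>t$, so its cost is at least $c$ by Lemma 5. On $G_{\ell-1}$, (12) bounds the expected number of neurons with such a connection by $2n^{1-c}\lambda^{L+1}$. W.h.p. there are at most $n^{1-c/2}$ of them. Every other neuron loses all its candidates, and hence all its selected connections. □

## VII. Conclusion

At and around a Gaussian initialization, a MAM neuron selects its two connections from a short list that is the same for nearly all inputs. One pass through the weights finds these lists and gives exact pruning to $n^{o(1)}$ weights per neuron, or polylogarithmically many at initialization. Magnitude pruning also becomes exact at a vanishing density, but only above explicit polynomial thresholds. In this regime, the prunability assumed in [1] is therefore a theorem, and its extent depends strongly on the pruning score.
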